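\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{cor}[theorem]{{\sc Corollary}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{example}[theorem]{{\sc Example}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}

\begin{document}
\title[Rosenthal-type estimates via Taylor's formula]
{Rosenthal-type estimates under cumulant bounds via Taylor's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This note gives a short, self-contained proof of a theorem of Eichelsbacher and
Knichel, which compares the moments of a standardized random variable with the
Gaussian moments, given bounds on its cumulants. We subtract the two
characteristic functions first and read off one Taylor coefficient afterwards.
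The argument uses neither the Leonov--Shiryaev formula nor a formula for the
Gaussian moments, and it proves the main inequality for even and odd orders at
once, with the original constants. We add that standardized Poisson variables
give equality, and that the same lines compare any two standardized variables
obeying the same cumulant bounds.

\section{Introduction and main theorem}

\subsection{Cumulants}
Bounds on cumulants lead to Berry--Esseen estimates, concentration inequalities
and moderate deviations, see the monograph \cite{SS} and the survey \cite{DJS}.
Eichelsbacher and Knichel \cite{EK} showed that they also give a rate of
convergence for moments. We deduce their result directly from the definition of
a cumulant.

Suppose that $X$ is real-valued and $\E|X|^k<\infty$ for an integer $k\geq2$.
Near $t=0$, both $\E e^{itX}$ and its principal logarithm $\psi_X(t)$ are $k$
times continuously differentiable. The {\it cumulants} of $X$ are the numbers
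$\Gamma_r(X):=(-i)^r\psi_X^{(r)}(0)$. In particular, $\Gamma_1(X)$ is the mean
$\E X$ and $\Gamma_2(X)$ is the variance $\V X$. By Taylor's formula, as
$t\to0$,
\begin{equation}\label{taylor}
\begin{split}
\E e^{itX}&=\sum_{r=0}^k \E(X^r)\frac{(it)^r}{r!}+o(t^k),\\
\psi_X(t)&=\sum_{r=1}^k \Gamma_r(X)\frac{(it)^r}{r!}+o(t^k).
\end{split}
\end{equation}
The coefficients of such finite expansions are unique, and the expansions
multiply like polynomials. No convergence of a moment series or cumulant series
is involved. Throughout, $N$ is a standard normal variable, so that
$\psi_N(t)=-t^2/2$.

\subsection{Inequalities of Rosenthal type}
Rosenthal \cite{R} bounded the $p$-th absolute moment, $p\geq2$, of a sum of
independent centered variables in terms of its variance and the $p$-th absolute
moments of the summands. Doukhan and Neumann \cite{DN} used cumulants to obtain
inequalities of this kind under weak dependence. Their work motivated the
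following theorem, which is \cite[Theorem 1.1]{EK}. We assume the hypotheses
only up to the order $k$ under consideration. The parameter $\gamma\geq0$ merely
labels the constants, as in \cite{EK}.

\begin{theorem}\label{main}
Let $k\geq3$ be an integer. For each $n$, let $Z_n$ satisfy $\E Z_n=0$,
$\V Z_n=1$, $\E|Z_n|^k<\infty$ and
\begin{equation}\label{cum}
|\Gamma_r(Z_n)|\leq\frac{C_{r,\gamma}}{\Delta_n^{r-2}},\qquad 3\leq r\leq k,
\end{equation}
where $\Delta_n>0$. Put $C_{2,\gamma}:=1$ and
$$
A_{j,k}:=\frac1{j!}\sum_{\substack{k_1+\cdots+k_j=k\\ k_1,\dots,k_j\geq2}}
\frac{k!}{k_1!\cdots k_j!}\,C_{k_1,\gamma}\cdots C_{k_j,\gamma}.
$$
Then
\begin{equation}\label{bound}
\bigl|\E(Z_n^k)-\E(N^k)\bigr|\leq
\sum_{1\leq j<k/2}\frac{A_{j,k}}{\Delta_n^{k-2j}}.
\end{equation}
Moreover, let $C(k,\gamma):=\sum_{1\leq j<k/2}A_{j,k}$. Whenever
$\Delta_n\geq1$, and thus for all large $n$ if $\Delta_n\to\infty$, we have
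\begin{equation}\label{rates}
\begin{aligned}
\bigl|\E(Z_n^k)-\E(N^k)\bigr|&\leq C(k,\gamma)\,\Delta_n^{-2}
&&\text{for even }k,\\
\bigl|\E(Z_n^k)\bigr|&\leq C(k,\gamma)\,\Delta_n^{-1}&&\text{for odd }k.
\end{aligned}
\end{equation}
\end{theorem}

For factorial bounds one recovers \cite[Corollary 1.2]{EK}.

\begin{cor}\label{factorial}
In the setting of Theorem \ref{main}, write
$C_{r,\gamma}=(r!)^{1+\gamma}\widetilde C_r$ for $2\leq r\leq k$, and define
$\widetilde A_{j,k}$ like $A_{j,k}$, with $\widetilde C_r$ in place of
$C_{r,\gamma}$. Then
$$
\bigl|\E(Z_n^k)-\E(N^k)\bigr|\leq(k!)^{1+\gamma}
\sum_{1\leq j<k/2}\frac{\widetilde A_{j,k}}{\Delta_n^{k-2j}}.
$$
\end{cor}

\begin{remark}
The range $1\leq j<k/2$ is the range $1\leq j\leq\lceil k/2-1\rceil$ of
\cite{EK}. Two conventions are implicit there. First, $C_{2,\gamma}$ has to
bound $\Gamma_2(Z_n)=1$. We took the smallest such value, and a larger one only
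weakens the estimates. Second, the rates \eqref{rates} concern large $n$. If
$\Delta_n\to\infty$, then by \eqref{bound} they hold for {\it every} $n$ with
the constant $\delta^{-k}C(k,\gamma)$, where
$\delta:=\min\{1,\inf_n\Delta_n\}>0$. Example \ref{poisson} shows that some
dependence on $\delta$ is then unavoidable.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\psi:=\psi_{Z_n}$. As $t\to0$ we have $\psi(t)\sim-t^2/2$, hence
$\psi(t)^j-(-t^2/2)^j=o(t^{2j})$, which is $o(t^k)$ as soon as $j\geq k/2$.
Insert $w=\psi(t)$ and $w=-t^2/2$ into $e^w=\sum_{j=0}^k w^j/j!+o(w^k)$ and
subtract:
\begin{equation}\label{key}
\E e^{itZ_n}-\E e^{itN}
=\sum_{1\leq j<k/2}\frac{\psi(t)^j-(-t^2/2)^j}{j!}+o(t^k).
\end{equation}
Compare the coefficients of $(it)^k/k!$, using \eqref{taylor}. The left side
gives $\E(Z_n^k)-\E(N^k)$. On the right, $(-t^2/2)^j$ has degree less than $k$
and gives nothing, while multiplying out $\psi(t)^j/j!$ gives
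\begin{equation}\label{coef}
\frac{k!}{j!}\sum_{\substack{k_1+\cdots+k_j=k\\ k_1,\dots,k_j\geq2}}
\frac{\Gamma_{k_1}(Z_n)}{k_1!}\cdots\frac{\Gamma_{k_j}(Z_n)}{k_j!}.
\end{equation}
By \eqref{cum}, which also holds for $r=2$, this has modulus at most
$A_{j,k}\Delta_n^{-(k-2j)}$. This proves \eqref{bound}. The exponents $k-2j$
are positive and have the parity of $k$, and $N$ is symmetric, so
\eqref{rates} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{factorial}]
A multinomial coefficient is at least $1$. Thus $k_1!\cdots k_j!\leq k!$, and
therefore $A_{j,k}\leq(k!)^{1+\gamma}\widetilde A_{j,k}$.
\end{proof}

Let us compare this with earlier arguments. The proof in \cite{EK}, which is in
the spirit of \cite{DN}, is the only previous proof of Theorem \ref{main} known
to us. It quotes the formula of Leonov and Shiryaev \cite{LS} for $\E(Z_n^k)$
and then distinguishes two cases. For even $k$ it evaluates the summand
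$j=k/2$ and identifies it by means of the formula
$\E(N^k)=k!/(2^{k/2}(k/2)!)$. For odd $k$ there is no such summand. Related
recent work also starts from a full expansion of the moment, through
Fa\`a di Bruno's formula in \cite[Section 2]{M} and through the general
moment--cumulant relation in \cite[Theorem 22]{HW}.

In the proof above, the quoted formula, the evaluation of the Gaussian moment
and the case distinction are all replaced by one observation: functions
equivalent to $-t^2/2$ have the same $j$-th power up to $o(t^{2j})$. The term
$j=k/2$ therefore disappears into the error term together with all later ones,
and neither of the two moments is ever computed. For the corollary, the appeal
to H\"older's inequality for the Gamma function in \cite{EK} is not needed
either.

The proof in \cite{EK} is short once its two formulas are granted. The gain here
is a proof of a few lines which presupposes neither. We claim no novelty for
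the tools. Expanding the exponential of a cumulant polynomial is the usual way
to derive both the Leonov--Shiryaev formula and the Edgeworth polynomials; for
the latter see \cite[Section 6]{BCG1}. Comparing Taylor expansions is also the
standard way to find the first moment that differs from the Gaussian one,
compare \cite[Proposition 8.1]{BCG2}. The termwise estimate of \eqref{coef} is
the same as in \cite{EK}.

\medskip
As a first illustration, take $Z_n=n^{-1/2}(X_1+\cdots+X_n)$ with i.i.d.\
centered summands of variance one and $\E|X_1|^k<\infty$. Then
$\psi_{Z_n}(t)=n\psi_{X_1}(t/\sqrt n)$, so \eqref{cum} holds with
$\Delta_n=\sqrt n$ and $C_{r,\gamma}=|\Gamma_r(X_1)|$. We obtain the classical
rates $1/n$ for even $k$ and $1/\sqrt n$ for odd $k$, compare \cite{vB}.

Two short complements follow, neither of which is needed for Theorem
\ref{main}. Section 2 concerns equality in \eqref{bound}. In Section 3 the
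variable $N$ is replaced by other standardized variables.

\section{Poisson variables and the case of equality}

The only estimate in the proof of \eqref{bound} is the triangle inequality
combined with \eqref{cum}. Hence \eqref{bound} is an equality whenever
$\Gamma_r(Z_n)=C_{r,\gamma}\Delta_n^{2-r}$ for $3\leq r\leq k$.

\begin{example}[Standardized Poisson variables]\label{poisson}
Let $P_n$ be Poisson distributed with mean $\Delta_n^2$, and let
$Z_n:=(P_n-\Delta_n^2)/\Delta_n$. Near $t=0$,
$$
\psi_{Z_n}(t)=\Delta_n^2\bigl(e^{it/\Delta_n}-1-it/\Delta_n\bigr),
$$
so $\Gamma_r(Z_n)=\Delta_n^{2-r}$ for all $r\geq2$. With $C_{r,\gamma}=1$ we
get equality in \eqref{bound} for every $k\geq3$ and every $\Delta_n>0$. For
instance,
$$
\E(Z_n^5)=\frac{10}{\Delta_n}+\frac1{\Delta_n^3},\qquad
\E(Z_n^6)-\E(N^6)=\frac{25}{\Delta_n^2}+\frac1{\Delta_n^4}.
$$
A sequence $\Delta_n\to\infty$ may begin with an arbitrarily small term. So for
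$k=5$ and $k=6$, no constant independent of the sequence makes \eqref{rates}
true for every $n$.
\end{example}

\section{Non-Gaussian reference variables}

Since the moments of $N$ were never evaluated, the argument carries over to
other reference variables. It also shows how the rate improves when more
cumulants agree.

\begin{theorem}
Let $2\leq s<k$ be integers. Assume that $Y_n$ and $Z_n$ both satisfy the
hypotheses of Theorem \ref{main}, with the same $C_{r,\gamma}$ and $\Delta_n$,
and that $\Gamma_r(Y_n)=\Gamma_r(Z_n)$ for $1\leq r\leq s$. Then
$$
\bigl|\E(Z_n^k)-\E(Y_n^k)\bigr|\leq
2\sum_{1\leq j\leq(k-s+1)/2}\frac{A_{j,k}}{\Delta_n^{k-2j}}.
$$
If $\Delta_n\geq1$, the right side is at most $2C(k,\gamma)\Delta_n^{1-s}$.
\end{theorem}

\begin{proof}
Both $\psi:=\psi_{Z_n}$ and $\chi:=\psi_{Y_n}$ are $O(t^2)$, and
$\psi-\chi=o(t^s)$. Hence
$$
\psi^j-\chi^j=(\psi-\chi)\sum_{l=0}^{j-1}\psi^l\chi^{j-1-l}=o(t^{s+2j-2}),
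$$
which is $o(t^k)$ unless $2j\leq k-s+1$. As in \eqref{key}, we obtain
$$
\E e^{itZ_n}-\E e^{itY_n}
=\sum_{1\leq j\leq(k-s+1)/2}\frac{\psi(t)^j-\chi(t)^j}{j!}+o(t^k).
$$
By \eqref{coef} and \eqref{cum}, the coefficient of $(it)^k/k!$ in each of
$\psi^j/j!$ and $\chi^j/j!$ has modulus at most $A_{j,k}\Delta_n^{-(k-2j)}$.
This gives the inequality. The last assertion holds because $k-2j\geq s-1$ in
every summand.
\end{proof}

\end{document}
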